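\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Momentum Removes the Boundedness Assumptions from Bandwidth-based Step-Sizes in Non-Convex Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Step-decay schedules hold a large step-size for a long time, and gradient noise can use that time to drive the loss upwards. Existing non-convex guarantees exclude this by assumption. In particular, Wang and Johansson obtain the optimal $\mathcal O(1/\sqrt T)$ rate for step-decay bands when function values stay bounded, and their momentum analysis also needs bounded gradients and monotone step-sizes within each stage. We remove all three requirements by coupling the momentum parameter to the band. The bands, the initial step-size and the rate are unchanged, and the step-size may now depend arbitrarily on the current stochastic gradient. We also find the worst-case rate of constant momentum, up to constant factors, for every $\beta\le 1-(\ln T)/T$. On the schedule where our rule attains $\mathcal O(1/\sqrt T)$, SGD and every fixed $\beta$ attain $\Theta(1/\ln T)$, and the best horizon-dependent $\beta$ attains $\Theta(\ln T/\sqrt T)$.
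\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) and its momentum variant (SGDM) are often run in stages. The step-size starts as large as stability permits, may cycle within a stage, and is cut by a constant factor between stages. The bandwidth framework \cite{WY,WJ} treats such policies together. It asks only that
\begin{equation}\label{band}
m\delta(t)\le \eta_k\le M\delta(t)
\end{equation}
at every iteration $k$ of stage $t$, where $\delta$ is a decreasing boundary function and $0<m\le M$.

For smooth non-convex problems and $\delta(t)=\alpha^{-(t-1)}$, Wang and Johansson \cite[Theorems 3.1, 3.3, 4.2 and 4.3]{WJ} bound the expected squared gradient norm after $T$ iterations. Their rate is $\mathcal O(\ln T/\sqrt T)$ for stages of equal length and $\mathcal O(1/\sqrt T)$ for geometrically growing stages. The second rate is optimal \cite{Arj}. All four theorems assume that
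\begin{equation}\label{bdd}
\E[f(x_k)-f^*]\le\Delta_0\quad\text{along the run}
\end{equation}
(for SGD, at the start of each stage). The rates hold if $\Delta_0$ does not grow with $T$. This is a hypothesis on the trajectory of the algorithm. The usual descent inequality does not provide it, because $\sum_k\eta_k^2$ is of order $T/\ln T$ or $\sqrt T$ for these schedules.

We show that a suitable momentum rule enforces (\ref{bdd}). SGDM describes a damped particle of mass $\mu=\eta/(1-\beta)$, and noise of variance $\sigma$ adds about $\eta^2\sigma/\mu$ to its energy in each step. We make the particle heavy while the step-size is large and lighter as the band falls. Its total energy intake then stays bounded. We also hold the mass fixed within each stage, so that varying the step-size inside the band cannot pump energy into the system.

\subsection{Contributions}
\begin{itemize}
\item We prove a convergence bound for SGDM with band-coupled momentum that holds for every band and every policy in it (Theorem \ref{general}). The policy may be non-monotonic and may depend on the current stochastic gradient. The noise variance may grow with both the gradient and the loss.
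\item For step-decay bands we obtain the rates of \cite{WJ}, including the optimal one, with $\Delta_0$ replaced by the initial gap (Theorem \ref{main}). Bounded function values become a conclusion. The bounded-gradient assumption, whose relaxation is raised as a question in \cite{WJ}, is not used.
\item We prove matching upper and lower bounds for constant momentum (Theorem \ref{const}). They show that (\ref{bdd}) cannot be dropped for the algorithms of \cite{WJ}, even when $\beta$ is tuned to $T$.
\end{itemize}

\begin{table}[h]
\centering
\caption{Rates for the squared gradient norm under step-decay. The $\Theta$ entries refer to the best iterate under a deterministic non-increasing policy.}\label{tab}
\smallskip
\begin{tabular}{lccc}
\toprule
Method & Assumes (\ref{bdd}) & Equal stages & Growing stages\\
\midrule
SGD or fixed $\beta$ \cite{WJ} & yes & $\mathcal O(\ln T/\sqrt T)$ & $\mathcal O(1/\sqrt T)$\\
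SGD or fixed $\beta$ (Theorem \ref{const}) & no & $\Theta(1)$ & $\Theta(1/\ln T)$\\
Best $\beta\le1-\frac{\ln T}{T}$ (Theorem \ref{const}) & no & $\Theta(1/\ln T)$ & $\Theta(\ln T/\sqrt T)$\\
Algorithm \ref{alg} (Theorems \ref{main}, \ref{short}) & no & $\mathcal O(\sqrt{\ln T/T})$ & $\mathcal O(1/\sqrt T)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

{\bf Step-decay and bounded function values} The classical SGD bound \cite{GL} does not need (\ref{bdd}), but it gives only $\mathcal O(1)$ and $\mathcal O(1/\ln T)$ on the two schedules above. The multi-stage momentum bound of \cite{Liu} is also of order $1/\ln T$ under step-decay; see \cite[Remark 4.4]{WJ}. Polynomial rates were obtained for bounded objectives in \cite{WMJ}, which introduced output weights inversely proportional to the step-size, and were extended to bands in \cite{WJ}. The follow-up \cite{WJ2} establishes bounded function values for dissipative losses. We make no such structural assumption.

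\medskip\noindent
{\bf Momentum and adaptive step-sizes} Taking $1-\beta$ proportional to the step-size is an established idea \cite{GRW,MJ}. In those works the ratio is fixed and the optimal rate uses step-sizes of order $1/\sqrt T$. Guo et al.\ \cite{Guo} allow adaptive scaling factors between two bounds, even coordinate-wise. They require $\eta L\lesssim1-\beta$, with $1-\beta$ of order $1/\sqrt T$ or $1/\sqrt k$, which excludes our bands. A recent analysis of Polyak and Armijo step-sizes \cite{ZSG} gives, under general noise, convergence to a neighborhood, or exact convergence under summability conditions. In our rule the ratio $(1-\beta)/\eta$ changes by a power of $T$ during the run, and the estimates must be uniform in it. To achieve this we add a gradient--velocity cross term to the mechanical energy, a classical device for damped dynamics \cite{HJ,GPS}.

\medskip\noindent
{\bf Lower bounds} Drori and Shamir \cite{DS} let each noise vector lift SGD onto a plateau in a fresh coordinate, and then make the objective bounded below by interpolation. We borrow both ideas. Their iterates descend a straight slope, which spends energy too quickly to give a sharp bound when $\beta$ is close to one. We replace the slope by a helix. Rotating trajectories were used against the deterministic heavy-ball method in \cite{GTD}.

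\medskip\noindent
\textbf{Organization:} Section \ref{setup} fixes the setting. Section \ref{upper} treats band-coupled momentum and Section \ref{lower} treats constant momentum. Section \ref{concl} discusses limitations. All theorems are proved in the appendices.

\section{Problem Set-Up}\label{setup}

We minimize $f(x)=\E_\xi[f(x;\xi)]$ over $\R^d$. Starting from $x_1$ and $v_0=0$, SGDM computes
\begin{equation}\label{sgdm}
v_k=\beta_kv_{k-1}+(1-\beta_k)g_k,\qquad x_{k+1}=x_k-\eta_kv_k,\qquad k=1,\dots,T,
\end{equation}
where $g_k$ is a stochastic gradient at $x_k$. SGD is the case $\beta_k=0$. The iterations are divided into consecutive stages $I_1,\dots,I_N$ of lengths $S_1,\dots,S_N$, and $1=\delta(1)\ge\dots\ge\delta(N)>0$.

Let $\F_k$ contain all information available just before $g_k$ is drawn. A \emph{policy} is any sequence of $\F_{k+1}$-measurable step-sizes $\eta_k$ that satisfy (\ref{band}) for $k\in I_t$. Thus $\eta_k$ may depend on $g_k$.

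\begin{assumption}\label{A1}
The gradient of $f$ is $L$-Lipschitz, $f^*=\inf f$ is finite, and $f(x_1)-f^*\le\Delta$.
\end{assumption}

\begin{assumption}\label{A2}
We have $\E[g_k\mid\F_k]=\nabla f(x_k)$ and, for some $\kappa,\rho,\sigma\ge0$,
\[
\E[\|g_k-\nabla f(x_k)\|^2\mid\F_k]\le\kappa\,(f(x_k)-f^*)+\rho\|\nabla f(x_k)\|^2+\sigma .
\]
\end{assumption}

Assumption \ref{A2} is the expected smoothness condition of \cite{KR}. The variance condition of \cite{WJ} is the case $\kappa=0$. If every $f(\cdot;\xi)$ is non-negative and $L$-smooth, sampled gradients satisfy it with $\kappa=2L$, $\rho=0$ and $\sigma=2Lf^*$.

The two step-decay schedules of \cite{WJ} have $\delta(t)=\alpha^{-(t-1)}$ with $\alpha>1$, and
\[
\text{(I)}\quad N=\tfrac12\log_\alpha T,\ \ S_t=T/N;\qquad\qquad
\text{(II)}\quad \alpha^N=(\alpha-1)\sqrt T+1,\ \ S_t=\sqrt T\alpha^{t-1}.
\]
As in that paper, we take $N$ and $S_t$ to be integers.

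\section{Non-asymptotic Convergence of SGDM with Band-Coupled Momentum}\label{upper}

Algorithm \ref{alg} runs (\ref{sgdm}) with the step-sizes supplied by the policy and selects only the momentum parameter. The weight of a new gradient is proportional to the \emph{preceding} step-size. It is therefore known before that gradient is drawn, however adaptive the policy is.

\begin{algorithm}[h]
\caption{SGDM with Band-Coupled Momentum}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_1$, a band, and deterministic weights $0<w_1\le\dots\le w_N\le1$
\STATE $v_0=0$ and $\beta_1=1-Lw_1m/4$
\FOR{$t=1:N$}
\FOR{$k\in I_t$}
\STATE Draw $g_k$ at $x_k$ and set $v_k=\beta_kv_{k-1}+(1-\beta_k)g_k$
\STATE Receive any $\eta_k\in[m\delta(t),M\delta(t)]$ from the policy
\STATE $x_{k+1}=x_k-\eta_kv_k$ and $\beta_{k+1}=1-Lw_t\eta_k/4$
\ENDFOR
\ENDFOR
\STATE \textbf{Return:} $\hat x_T=x_{k+1}$, where $k$ is drawn independently of the run and each $k\in I_t$ has probability proportional to $w_t\delta(t)$
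\end{algorithmic}
\end{algorithm}

For the analysis only, set $x_0=x_1$, $\eta_0=m$ and $g_{T+1}=\nabla f(x_{T+1})$, and assign the index $k=0$ to stage $1$ without counting it in $S_1$. Our Lyapunov function does not contain the step-size, which is why no monotonicity is needed.

\begin{lemma}\label{lyap}
Let Assumptions \ref{A1} and \ref{A2} hold and let $M\le1/((\rho+1)L)$. For $w\in(0,1]$ define
\[
W_w(x,v)=f(x)-f^*+\frac{2}{Lw}\|v\|^2-\frac{2}{3L}\ip{\nabla f(x)}{v}.
\]
Then $W_w(x,v)\ge\frac79(f(x)-f^*)+\frac1L\|v\|^2$. If $k$ belongs to stage $t$ and $w=w_t$, then
\[
\E[W_w(x_{k+1},v_{k+1})\mid\F_{k+1}]\le\Big(1+\frac{\kappa Lw\eta_k^2}{3}\Big)W_w(x_k,v_k)-\frac{w\eta_k}{48}\|\nabla f(x_{k+1})\|^2+\frac{L\sigma w\eta_k^2}{8}.
\]
\end{lemma}

This resembles the descent inequality for SGD, with the progress and noise terms both multiplied by $w$. The function value is not multiplied by $w$. In \cite{WMJ,WJ} the whole inequality is reweighted, so it no longer telescopes and (\ref{bdd}) is needed to control the remainder. Here, raising $w$ can only lower $W_w$.

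\begin{theorem}\label{general}
Let Assumptions \ref{A1} and \ref{A2} hold and let $M\le1/((\rho+1)L)$. Put
\[
P=\sum_{t=1}^NS_tw_t\delta(t),\qquad Q=\sum_{t=1}^NS_tw_t\delta(t)^2,\qquad K=e^{\kappa LM^2Q}.
\]
For every policy, Algorithm \ref{alg} satisfies
\[
\E\|\nabla f(\hat x_T)\|^2\le K\,\frac{48\Delta+12M^2L\sigma Q}{mP},\qquad
\max_{k\le T+1}\E[f(x_k)-f^*]\le\frac{9K}{7}\Big(\Delta+\frac{M^2L\sigma Q}{4}\Big).
\]
\end{theorem}

\subsection{Convergence Under Bandwidth Step-Decay Step-Sizes}

Take $w_t=(\delta(N)/\delta(t))^2$. The output weights are then proportional to $1/\delta(t)$. Up to a shift of one iteration, this is the distribution used in the proofs of \cite{WJ}. The following is our main result.

\begin{theorem}\label{main}
In the setting of Theorem \ref{general}, let $w_t=(\delta(N)/\delta(t))^2$. For every policy,
\begin{align*}
\E\|\nabla f(\hat x_T)\|^2&\le K\,\frac{24\Delta+6\alpha^2M^2L\sigma}{m\,\alpha\ln\alpha}\cdot\frac{\ln T}{\sqrt T}&&\text{under schedule (I)},\\
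\E\|\nabla f(\hat x_T)\|^2&\le K\,\frac{\alpha+1}{\alpha-1}\cdot\frac{48\Delta+12M^2L\sigma}{m}\cdot\frac1{\sqrt T}&&\text{under schedule (II)}.
\end{align*}
Moreover, $Q=\alpha^2$ under (I) and $Q\le\alpha^2/(\alpha-1)^2$ under (II). Hence $K$ and $\max_k\E[f(x_k)-f^*]$ are bounded independently of $T$, and $K=1$ when $\kappa=0$.
\end{theorem}

\noindent{\bf Optimal rate without boundedness} Under (II), the first $\sqrt T$ step-sizes may be as large as $1/((\rho+1)L)$. The rate still matches the $\Omega(1/\sqrt T)$ lower bound for stochastic first-order methods \cite{Arj}. We know of no earlier polynomial rate for these schedules under smoothness and a variance condition alone.

\medskip\noindent{\bf Length of the momentum memory} With the weights of Theorem \ref{main}, the averaging time $1/(1-\beta_k)$ can be much longer than an early stage. One might suspect that the method works by suppressing those stages. The next theorem keeps the averaging time within a constant multiple of the current stage length, and it also improves the rate under (I).

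\begin{theorem}\label{short}
In the setting of Theorem \ref{general}, use schedule (I) or (II) and
\[
w_t=\min\Big\{1,\ \max\big\{(S_t\delta(t))^{-1},\ (\sqrt{S_N}\,\delta(t))^{-3}\big\}\Big\}.
\]
Then $Q\le3\alpha/(\alpha-1)$ and $P\ge(\alpha-1)\sqrt{S_N}/\alpha^3$. Thus, for every policy, $\E\|\nabla f(\hat x_T)\|^2$ is $\mathcal O(\sqrt{\ln T/T})$ under (I) and $\mathcal O(1/\sqrt T)$ under (II). For large $T$, we have $1/(1-\beta_{k+1})\le4S_t/(Lm)$ for all $k\in I_t$.
\end{theorem}

\begin{remark}[Cyclical and polynomial-decay step-sizes]
Theorems \ref{main} and \ref{short} cover cosine restarts \cite{LH} and triangular cycles \cite{Smith} inside the band. Triangular cycles are not monotone within a stage, so they fall outside the momentum analysis of \cite{WJ}. For the band $\delta(t)=1/\sqrt t$ with $S_t=1$, the choice $w_t=t/T$ gives $Q=1$ and $P\ge\frac23\sqrt T$. This again yields $\mathcal O(1/\sqrt T)$ without (\ref{bdd}).
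\end{remark}

\begin{remark}[Policies that see the current gradient]
Rules such as the trust-region-ish step-size of \cite{CSS} choose $\eta_k$ after observing $g_k$. For SGD, membership in a band does not guarantee convergence of such rules, even under (\ref{bdd}). The proof of \cite[Lemma B.1]{WJ} uses that the step-size is fixed before the gradient is drawn.

To see this, let $f(x)=Lx^2/2$, $m<M\le1/L$, and $g_k=Lx_k+\sqrt\sigma s_k$ with independent uniform signs $s_k$. Take $\eta_k=M\delta(t)$ if $g_k>Lx_k$ and $\eta_k=m\delta(t)$ otherwise. SGD then gives
\[
\E x_{k+1}=\E x_k-\tfrac12\delta(t)\big((M+m)L\,\E x_k+(M-m)\sqrt\sigma\big).
\]
If $Lx_1=-\frac{M-m}{M+m}\sqrt\sigma$, the mean never moves, so $\E|f'(x_k)|^2\ge(\frac{M-m}{M+m})^2\sigma$ for all $k$. Meanwhile $L|x_k|\le\sqrt\sigma$ by induction, so (\ref{bdd}) holds. Algorithm \ref{alg} converges under the same policy.
\end{remark}

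\section{Sharp Rates for SGDM with Constant Momentum}\label{lower}

We now consider (\ref{sgdm}) with $\beta_k\equiv\beta$, which covers both algorithms of \cite{WJ}. Write $\theta=1-\beta$ and define
\[
R(\theta)=\frac1{\ln(2/\theta)}\ \ \text{under (I)},\qquad
R(\theta)=\frac{1+\theta\sqrt T\,\ln(2/\theta)}{\sqrt T\,\ln(1+\theta\sqrt T)}\ \ \text{under (II)}.
\]

\begin{theorem}\label{const}
Fix $\alpha>1$, $0<m\le M$ and $L,\Delta,\sigma>0$. There are $c,C,T_0>0$, depending only on these numbers, such that the following holds. Let $T\ge T_0$ and $(\ln T)/T\le\theta\le1$, and let $(\eta_k)$ be any deterministic policy for schedule (I) or (II).
\begin{enumerate}
\item[(a)] There are a function on $\R^{T+4}$ and an oracle, satisfying Assumptions \ref{A1} and \ref{A2} with $\kappa=\rho=0$, for which almost surely
\[
\min_{k\le T+1}\|\nabla f(x_k)\|^2\ge cR(\theta)\qquad\text{and}\qquad\max_{k\le T}\|g_k\|\le C.
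\]
\item[(b)] If $(\eta_k)$ is non-increasing and $M\le1/(2L)$, then every problem satisfying Assumptions \ref{A1} and \ref{A2} with $\kappa=\rho=0$ has $\min_{k\le T}\E\|\nabla f(x_k)\|^2\le CR(\theta)$.
\end{enumerate}
\end{theorem}

\noindent{\bf Fixed momentum} For SGD, or for a fixed value such as $\beta=0.9$, $R$ is of order $1$ under (I) and $1/\ln T$ under (II). Part (a) applies to all iterates at once, so no sampling rule avoids it. Each of the four rates in \cite{WJ} therefore fails without (\ref{bdd}), even if the observed gradients are bounded and the step-size follows the lower boundary exactly.

\medskip\noindent{\bf Momentum tuned to the horizon} Under (I), $R(\theta)\ge1/\ln(2T)$ throughout the range. Under (II), the choice $\theta=1/\sqrt T$ gives order $\ln T/\sqrt T$, and no choice does better. Indeed, with $u=\theta\sqrt T$ we have $\sqrt T R(\theta)\ge\frac{u}{\ln(1+u)}\ln\frac2\theta$. Both factors are at least $\ln2$. The second is $\Omega(\ln T)$ if $\theta\le T^{-1/4}$, and the first is $\Omega(\ln T)$ otherwise. This gives the middle rows of Table \ref{tab}.

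\section{Conclusion}\label{concl}

Coupling the momentum to the band gives step-decay its optimal non-convex rate under expected smoothness, for every policy in the band. SGD and constant momentum cannot attain this rate on the same schedules.

These comparisons concern a prescribed schedule. They do not show that momentum beats SGD with freely tuned step-sizes. Our weights use the horizon, as do schedules (I) and (II), and we have not evaluated them experimentally. The hard instances depend on $T$, $\beta$ and the policy, and their dimension grows with $T$. We leave open whether Theorem \ref{const}(a) holds in fixed dimension, and what happens when $1-\beta<(\ln T)/T$.

\appendix
\section{Proofs of Lemma and Theorems in Section \ref{upper}}

\begin{proof}[Proof of Lemma \ref{lyap}]
Smoothness gives $\|\nabla f(x)\|^2\le2L(f(x)-f^*)$. Hence
\[
\frac2{3L}\ip{\nabla f(x)}v\le\frac1{9L}\|\nabla f(x)\|^2+\frac1L\|v\|^2\le\frac29(f(x)-f^*)+\frac1L\|v\|^2,
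\]
which proves the lower bound on $W_w$.

Write $x=x_k$, $v=v_k$, $\eta=\eta_k$, $x^+=x-\eta v$, $F_0=\nabla f(x)$ and $F=\nabla f(x^+)$. Put $u=L\eta$ and $\theta=wu/4$. All these quantities are $\F_{k+1}$-measurable, and $\E$ below is conditional on $\F_{k+1}$. We have $v^+:=v_{k+1}=v+\theta(F-v+\varepsilon)$, where $\varepsilon=g_{k+1}-F$ has mean zero.

Bound $f((x+x^+)/2)$ from above by expanding at $x$, and from below by expanding at $x^+$. Comparing the two bounds gives
\[
f(x^+)-f(x)\le-\frac\eta2\ip{F_0+F}v+\frac{L\eta^2}4\|v\|^2
=-\eta\ip Fv-\frac\eta2\ip{F_0-F}v+\frac{u\eta}4\|v\|^2 .
\]
Since $2/(Lw)=\eta/(2\theta)$, the other two terms of $W_w$ change by
\begin{align*}
\frac2{Lw}\big(\E\|v^+\|^2-\|v\|^2\big)&=\eta\ip Fv-\eta\|v\|^2+\frac{\theta\eta}2\big(\|F-v\|^2+\E\|\varepsilon\|^2\big),\\
-\frac2{3L}\big(\E\ip F{v^+}-\ip{F_0}v\big)&=\frac2{3L}\ip{F_0-F}v-\frac{2\theta}{3L}\ip F{F-v}.
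\end{align*}
Add the three relations. Because $u\le1$, we have
\[
\Big(\frac2{3L}-\frac\eta2\Big)\ip{F_0-F}v\le\Big(\frac23-\frac u2\Big)\eta\|v\|^2 .
\]
Assumption \ref{A2} therefore yields
\begin{align*}
\E W_w(x^+,v^+)-W_w(x,v)\le{}&-\eta\Big(\frac13+\frac u4\Big)\|v\|^2+\frac{\theta\eta}2\big(\sigma+\kappa(f(x^+)-f^*)\big)\\
&+\frac\theta L\Big[\Big(\frac{u(1+\rho)}2-\frac23\Big)\|F\|^2+\Big(\frac23-u\Big)\ip Fv+\frac u2\|v\|^2\Big].
\end{align*}
Now $u(1+\rho)\le1$, $|\frac23-u|\le\frac23$, and $\frac23\|F\|\|v\|\le\frac1{12}\|F\|^2+\frac43\|v\|^2$. The bracket is thus at most $-\frac1{12}\|F\|^2+(\frac43+\frac u2)\|v\|^2$. As $\theta/L=w\eta/4\le\eta/4$, the total coefficient of $\|v\|^2$ is non-positive. Finally,
\[
f(x^+)-f^*\le f(x)-f^*+\frac{\|F_0\|^2}{2L}+L\eta^2\|v\|^2\le2(f(x)-f^*)+\frac{\|v\|^2}L\le\frac{18}7W_w(x,v).
\]
Substituting $\theta\eta/2=Lw\eta^2/8$ and using $18/56\le1/3$ completes the proof.
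\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
For $k\in\{0,\dots,T\}$ in stage $t$, put
\[
y_k=\E W_{w_t}(x_k,v_k),\qquad z_k=\frac{mw_t\delta(t)}{48}\E\|\nabla f(x_{k+1})\|^2,\qquad q_k=LM^2w_t\delta(t)^2 .
\]
Define $y_{T+1}$ using $w_N$. The function $W_w$ is non-negative and non-increasing in $w$, so Lemma \ref{lyap} gives
\[
y_{k+1}+\sum_{j\le k}z_j\le\Big(1+\frac{\kappa q_k}3\Big)\Big(y_k+\sum_{j<k}z_j\Big)+\frac{\sigma q_k}8 .
\]
We have $y_0\le\Delta$, and $\sum_{k=0}^Tq_k\le2LM^2Q$ because $q_0=q_1$. By induction, the left side is at most $K(\Delta+M^2L\sigma Q/4)$ for every $k\le T$. The two claims follow from $\sum_{k=1}^Tz_k=\frac{mP}{48}\E\|\nabla f(\hat x_T)\|^2$ and $y_k\ge\frac79\E[f(x_k)-f^*]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
These weights give $Q=T\delta(N)^2$ and $P=\frac QT\sum_tS_t/\delta(t)$. Under (I), $\delta(N)=\alpha/\sqrt T$. Hence $Q=\alpha^2$ and $P\ge S_N\delta(N)=2\alpha\ln\alpha\,\sqrt T/\ln T$.

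Under (II), $1/\delta(N)=((\alpha-1)\sqrt T+1)/\alpha$, so
\begin{equation}\label{last}
1\le\sqrt T\delta(N)\le\frac\alpha{\alpha-1},\qquad
\sum_t\frac{S_t}{\delta(t)}=\sqrt T\,\frac{\alpha^{2N}-1}{\alpha^2-1}\ge\frac{\alpha-1}{\alpha+1}T^{3/2}.
\end{equation}
Thus $1\le Q\le\alpha^2/(\alpha-1)^2$ and $P\ge\frac{\alpha-1}{\alpha+1}Q\sqrt T$. In both cases, apply Theorem \ref{general}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{short}]
The weights are non-decreasing because $S_t\delta(t)$ and $\delta(t)$ are non-increasing. Let $a_t=\sqrt{S_N}\delta(t)$. Since $S_t\le S_N$,
\[
S_tw_t\delta(t)^2\le\delta(t)+\min\{a_t^2,a_t^{-1}\}.
\]
Summing over $t$ produces three geometric series, each at most $\alpha/(\alpha-1)$. This bounds $Q$.

Any stage with $S_t=S_N$ and $a_t\ge1$ gives $P\ge\sqrt{S_N}/a_t^2$. Under (I), $a_1\ge1$ and $a_N=\alpha/\sqrt N\le\alpha$, so some $a_t$ lies in $[1,\alpha]$. Under (II), $a_N^2=\sqrt T\delta(N)\in[1,\alpha/(\alpha-1)]$ by (\ref{last}). This bounds $P$ in both cases, and Theorem \ref{general} gives the rates.

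For large $T$ we have $S_t\delta(t)\ge1$ in every stage. Then $w_t\delta(t)\ge1/S_t$, and so $1-\beta_{k+1}\ge Lm/(4S_t)$.
\end{proof}

\section{Proof of the Theorem in Section \ref{lower}}

In this appendix $T$ is sufficiently large. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\alpha,m,M,L,\Delta,\sigma$.

\subsection{An Interpolation Lemma}

For a finite family of triples $(x_i,f_i,F_i)$, let
\[
q_i^\pm(x)=f_i+\ip{F_i}{x-x_i}\pm\frac L2\|x-x_i\|^2 .
\]
Call the family \emph{compatible} if $q_i^-\le q_j^+$ everywhere for all $i,j$. Points, values and gradients of an $L$-smooth function form a compatible family. The converse below is known in substance \cite{THG,DS}. We include a proof by the convex-envelope method of \cite{ALM}.

\begin{lemma}\label{ext}
For a compatible family there is an $L$-smooth $f$ with $f(x_i)=f_i$, $\nabla f(x_i)=F_i$, and $\inf f\ge\underline f:=\min_i\big(f_i-\|F_i\|^2/(2L)\big)$.
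\end{lemma}

\begin{proof}
Let $\psi$ be the closed convex envelope of $\min_jq_j^++\frac L2\|\cdot\|^2$. Its conjugate is a maximum of quadratics with Hessian $I/(2L)$, so it is $1/(2L)$-strongly convex. Hence $\psi$ is convex and $2L$-smooth. By co-coercivity, $f=\psi-\frac L2\|\cdot\|^2$ is $L$-smooth.

The functions $q_i^-+\frac L2\|\cdot\|^2$ and $\underline f+\frac L2\|\cdot\|^2$ are convex minorants of $\min_jq_j^++\frac L2\|\cdot\|^2$. Therefore $q_i^-\le f\le q_i^+$ and $f\ge\underline f$. The first pair of inequalities fixes the value and gradient at $x_i$.
\end{proof}

\subsection{A Smooth Envelope of the Band}

Let $\gamma\in(0,\frac12]$ be a constant, to be fixed in Lemma \ref{helix}. For $s\in[0,T+1]$ define
\[
h(s)=\gamma T^{-s/(2T)}\ \ \text{under (I)},\qquad h(s)=\frac\gamma{1+s/\sqrt T}\ \ \text{under (II)}.
\]
A subscript $k$ denotes evaluation at $s=k$. For $k\in I_t$, the number $T^{k/(2T)}$ under (I), and the number $1+(\alpha-1)k/\sqrt T$ under (II), lies in $[\alpha^{t-1},\alpha^t]$. So there are $c_0,C_0>0$, depending only on $\alpha,m,M$, with
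\begin{equation}\label{env}
c_0h_k/\gamma\le\eta_k\le C_0h_k/\gamma .
\end{equation}
Put
\[
r=\sqrt{\frac\theta{\theta+h}},\qquad\omega=hr,\qquad\tau=hr^2,\qquad\phi(s)=\int_0^s\omega .
\]
Then $r$ increases, $h$ and $\omega$ decrease, and
\begin{equation}\label{ids}
\theta/2\le r^2\le1,\qquad\omega\le\tfrac12,\qquad\tau=r\omega=\theta(1-r^2)\le\theta,\qquad\omega^2=h\tau .
\end{equation}

We claim that $|h'|\le\omega h$ for large $T$. Under (I), $|h'|/h=(\ln T)/(2T)$, whereas $h\ge\gamma/(2\sqrt T)$ gives $\omega^2\ge\frac12h\min\{h,\theta\}\ge\gamma^2T^{-3/2}/8$. Under (II), $|h'|/(\omega h)=1/(\gamma r\sqrt T)\le\sqrt2/(\gamma\sqrt{\ln T})$. This proves the claim. In both cases $0\le h''\le2h'^2/h$, so differentiation gives
\begin{equation}\label{slow}
|h'|\le\omega h,\qquad|r'|\le\omega r,\qquad|\omega'|\le\omega^2,\qquad|r''|\le2\omega^2r .
\end{equation}
In particular, $\ln h$, $\ln r$ and $\ln\omega$ are $1$-Lipschitz as functions of $\phi$.

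\begin{lemma}\label{sums}
Let $\bar R=(1+\sum_{k=1}^T\omega_k^2)/\sum_{k=1}^T\tau_k$. Then $\bar R\asymp R(\theta)$, $\bar R\ln(2/\theta)\lesssim1$, and $\sum_{k=1}^T\tau_k\gtrsim\ln T$.
\end{lemma}

\begin{proof}
Since $1/\tau=1/\theta+1/h$, we have $\tau_k\asymp\min\{\theta,\delta(t)\}\gtrsim(\ln T)/T$ on $I_t$. This gives the last claim.

The number of stages with $\delta(t)\ge\theta$ is $\min\{N,1+\lfloor\log_\alpha(1/\theta)\rfloor\}\asymp\ln(2/\theta)$, because $N\asymp\ln T$ and $\theta\ge1/T$. The remaining $\delta(t)$ sum to $\mathcal O(\theta)$. Thus $\sum_t\min\{\theta,\delta(t)\}\asymp\theta\ln(2/\theta)$.

Under (I), it follows that $\sum\tau_k\asymp S_1\theta\ln(2/\theta)$. Also $\sum h_k\tau_k\asymp S_1\theta\gtrsim1$. Both remaining claims follow.

Under (II), $S_t\delta(t)=\sqrt T$ gives $\sum h_k\tau_k\asymp\sqrt T\theta\ln(2/\theta)$. Moreover,
\[
\sum_k\tau_k\asymp\int_0^T\frac{ds}{1/\theta+s/\sqrt T}=\sqrt T\ln(1+\theta\sqrt T),
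\]
so $\bar R\asymp R$. If $\theta\sqrt T\ge1$, then $R\lesssim\theta\ln(2/\theta)$. Otherwise $R\lesssim1/(\theta T)+\ln T/\sqrt T\lesssim1/\ln T$. In either case $R\ln(2/\theta)\lesssim1$.
\end{proof}

\subsection{A Trajectory with Large Gradients and Slow Descent}

On a straight slope of unit gradient, the steady-state loss of function value is of order $h_k$ per step. The next lemma reduces this to $\tau_k\asymp\min\{h_k,\theta\}$. Most of the gradient is used to turn the velocity.

\begin{lemma}\label{helix}
For a suitable $\gamma=\gamma(\alpha,m,M,L)$, there is a compatible family $(Y_k,U_k,G_k)_{k=1}^{T+1}$ in $\R^4\times\R\times\R^4$, with $Y_1=0$ and $U_1=0$, such that:
\begin{enumerate}
\item[(i)] the $Y_k$ are distinct, and they are the iterates of (\ref{sgdm}) when $g_k=G_k$ and $\beta_k=\beta$;
\item[(ii)] $\frac12\le\|G_k\|\lesssim1$;
\item[(iii)] $-U_k\lesssim\ln(2/\theta)+\sum_{j=1}^{k-1}\tau_j$.
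\end{enumerate}
\end{lemma}

\begin{proof}
Fix a smooth non-decreasing $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, and write $\chi_k=\chi(\phi_k)$. The velocity of the helix is
\[
H(s)=\chi(\phi(s))\,r(s)\,\big(1,\cos\phi(s),\sin\phi(s)\big).
\]
One more coordinate starts the motion from rest. Let $a_k=\min\{1,(4-\phi_k)_+\}$, $u_0=0$, and $u_k=\beta u_{k-1}+\theta a_k$. Set $V_k=(u_k,H_k)$, so that $V_0=0$, and define
\[
G_k=\frac{V_k-\beta V_{k-1}}\theta=\Big(a_k,\ H_{k-1}+\frac{H_k-H_{k-1}}\theta\Big),
\]
\[
Y_{k+1}=Y_k-\eta_kV_k,\qquad U_{k+1}=U_k+\ip{G_k}{Y_{k+1}-Y_k}.
\]
By (\ref{slow}), $\|H'\|/(r\omega)$ and $\|H''\|/(r\omega^2)$ are bounded by absolute constants.

\emph{Property (i).} The recursion holds by construction. At step $k$, the sum of the first two coordinates of $Y$ decreases by $\ell_k=\eta_k(u_k+\chi_kr_k)$. This is positive, since $u_k=1-\beta^k$ when $\phi_k\le3$ and $\chi_k=1$ when $\phi_k\ge2$. We also have $\|Y_{k+1}-Y_k\|\le\sqrt2\ell_k$.

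\emph{Property (ii).} The upper bound follows from the estimate on $H'$ and $r\omega\le\theta$. If $\phi_k\le3$, then $\|G_k\|\ge a_k=1$. Otherwise $\chi_{k-1}=\chi_k=1$, and the second coordinate of $G_k$ is $(r_k-\beta r_{k-1})/\theta\ge r_k$. The component of its last two coordinates perpendicular to $(\cos\phi_{k-1},\sin\phi_{k-1})$ has length
\[
\frac{r_k\sin(\phi_k-\phi_{k-1})}\theta\ge\frac{r_k\omega_k}{2\theta}=\frac{1-r_k^2}2 .
\]
Hence $\|G_k\|^2\ge r_k^2+(1-r_k^2)^2/4\ge1/4$.

\emph{Compatibility.} The last three coordinates of $G_{k+1}-G_k$ are
\[
H_k-H_{k-1}+(H_{k+1}-2H_k+H_{k-1})/\theta ,
\]
and $|a_{k+1}-a_k|\le\omega_k$. By (\ref{ids}), (\ref{slow}) and the estimates on $H'$ and $H''$, we get $\|G_{k+1}-G_k\|\le C_1\omega_k$ with an absolute constant $C_1$. If $\phi_k\le\frac12$, then $\phi_{k+1}\le1$ and the difference vanishes.

If $\frac12<\phi_k\le2$, then $k\ge1/(2\omega_0)$. Since $\theta/\omega_0\ge r_0\ge e^{-2}r_k$, we obtain
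\[
u_k=1-\beta^k\ge\tfrac12\min\{1,k\theta\}\ge r_0/4\ge r_k/30 .
\]
If $\phi_k>2$, then $\chi_kr_k=r_k$. In both cases (\ref{env}) gives $\ell_k\ge c_0\omega_k/(30\gamma)$. Therefore, for every $k\le T$,
\[
\|G_{k+1}-G_k\|\le\Lambda\ell_k,\qquad\Lambda=30C_1\gamma/c_0 .
\]
Fix $\gamma\le\frac12$ so that $\Lambda\le L/20$.

Given $i$ and $j$, let $D$ be the sum of the $\ell_k$ over the steps between them. Then $D\le\sqrt2\|Y_i-Y_j\|$ and $\|G_i-G_j\|\le\Lambda D$. Summing $\ip{G_k-G_i}{Y_{k+1}-Y_k}$ over the same steps shows that $e_{ij}:=U_j-U_i-\ip{G_i}{Y_j-Y_i}$ satisfies $|e_{ij}|\le\sqrt2\Lambda D^2$. For any $y$, put $b=\|y-Y_i\|+\|y-Y_j\|$, so that $D\le\sqrt2b$. Then
\begin{align*}
q_j^+(y)-q_i^-(y)&=e_{ij}+\ip{G_j-G_i}{y-Y_j}+\frac L2\big(\|y-Y_i\|^2+\|y-Y_j\|^2\big)\\
&\ge\big(L/4-3\sqrt2\Lambda\big)b^2\ge0 .
\end{align*}

\emph{Property (iii).} We have $-U_k=\sum_{j<k}\eta_j\ip{G_j}{V_j}$, where $\eta_j\lesssim h_j$ and
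\[
\ip{G_j}{V_j}=a_ju_j+\|H_j\|^2+\frac\beta{2\theta}\|H_j-H_{j-1}\|^2+\frac\beta{2\theta}\big(\|H_j\|^2-\|H_{j-1}\|^2\big).
\]
All four terms are non-negative.

The first vanishes unless $\phi_j<4$. In that case $j\omega_j\le4$, so $u_j\le\min\{1,4\theta/\omega_j\}\le8r_j$; the last step uses $\theta/\omega=r/(1-r^2)$. Thus $\sum_jh_ja_ju_j\le8\sum_{j\ge1:\,\phi_j<4}\omega_j\le32$.

After multiplication by $h_j$, the second and third terms are $\mathcal O(\tau_j)$, because $\|H_j\|^2\le2r_j^2$ and $\|H_j-H_{j-1}\|\lesssim\tau_j\le\theta$.

For the fourth term, $h_j/\theta\le r_j^{-2}$ gives
\[
\frac{h_j}{2\theta}\big(\|H_j\|^2-\|H_{j-1}\|^2\big)\le\chi_j^2-\chi_{j-1}^2+\ln\frac{r_j^2}{r_{j-1}^2}.
\]
These bounds telescope to at most $1+\ln(2/\theta)$.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem \ref{const}(a)]
We add $T$ coordinates in which the noise restores the function value lost along the helix. Let
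\[
c_1=\min\big\{\sqrt\sigma/L,\ c_0\sqrt\sigma/8,\ \sqrt{\Delta/L}\big\},\qquad c_2=Lc_1^2/4\le\Delta/4,\qquad d_j=c_1\omega_j .
\]
Let $p_j$ be the even function with $p_j(0)=0$ and $p_j'(z)=L\min\{z,(d_j-z)_+\}$ for $z\ge0$. It is non-negative and $L$-smooth, and $|p_j'|\le Ld_j/2$. On the plateau $|z|\ge d_j$ it equals $c_2\omega_j^2$.

Put $p(z)=\sum_{j=1}^Tp_j(z^{(j)})$ on $\R^T$. Let $z_k$ be the SGDM iterates on $p$ from $z_1=0$, with noise $\pm\sqrt\sigma e_k$ at iteration $k$ and independent uniform signs.

\emph{Each coordinate reaches its plateau.} Coordinate $j$ rests at zero until iteration $j$. By symmetry, suppose that its noise is $-\sqrt\sigma$. Let $\nu_i$ be minus its momentum at iteration $j+i$. Then $\nu_0=\theta\sqrt\sigma$ and $\nu_i\ge\beta\nu_{i-1}-\theta Ld_j/2$.

Let $n_j=\lfloor r_j/(2\theta)\rfloor$. By (\ref{ids}), $n_j\le1/(2\omega_j)$. For $0\le i\le n_j$ with $j+i\le T$, we have $\beta^i\ge1-i\theta\ge\frac12$ and $id_j\le c_1/2$. Hence
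\[
\nu_i\ge\theta\big(\beta^i\sqrt\sigma-iLd_j/2\big)\ge\theta\sqrt\sigma/4 .
\]
For these $i$, $\phi_{j+i}-\phi_j\le\frac12$, so (\ref{env}) and (\ref{slow}) give $\eta_{j+i}\ge c_0h_j$. If $j+n_j\le T$, the coordinate therefore advances during these steps by at least
\[
(n_j+1)c_0h_j\theta\sqrt\sigma/4\ge c_0\sqrt\sigma\,\omega_j/8\ge d_j .
\]
It is then on the plateau with outward velocity. It receives no further gradient or noise, and so it stays there.

Fix $k\le T+1$. Let $J$ be the set of $j<k$ whose coordinate is not on its plateau at $z_k$. Every $j\in J$ has $k-j\le n_j$. If $J$ is non-empty and $j_0=\min J$, then
\begin{equation}\label{lag}
\sum_{j\in J}\omega_j^2\le(k-j_0)\omega_{j_0}^2\le\omega_{j_0}/2\le1 .
\end{equation}
Each $p_j$ satisfies $p_j\ge p_j'^2/(2L)$. Consequently, for every choice of signs,
\begin{equation}\label{gain}
p(z_k)-\frac{\|\nabla p(z_k)\|^2}{2L}\ge c_2(\Sigma_k-1),\qquad\Sigma_k:=\sum_{j=1}^{k-1}\omega_j^2 .
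\end{equation}

\emph{Balancing gain and loss.} Since $h$ decreases, its $\tau$-weighted average over an initial segment is at least its average over the whole run. As $\omega^2=h\tau$, this gives $\bar R\sum_{j<k}\tau_j\le1+\Sigma_k$. By Lemmas \ref{sums} and \ref{helix}, we can choose a constant $c_3>0$ such that $\epsilon^2=c_3\bar R$ satisfies
\begin{equation}\label{loss}
\epsilon^2\Big(U_k-\frac{\|G_k\|^2}{2L}\Big)\ge-c_2(1+\Sigma_k)\qquad\text{for all }k\le T+1 .
\end{equation}
Consider the finite family
\[
\big((\epsilon Y_k,z_k),\ \ \epsilon^2U_k+p(z_k),\ \ (\epsilon G_k,\nabla p(z_k))\big),
\]
indexed by $k$ and the signs. Each of its two blocks is compatible, since scaling by $(\epsilon,\epsilon^2,\epsilon)$ preserves compatibility. The functions $q^\pm$ add across blocks, so the whole family is compatible. Let $f$ be given by Lemma \ref{ext}. Then $f(0)=0$, and (\ref{gain}) and (\ref{loss}) give $\inf f\ge-2c_2\ge-\Delta$.

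\emph{The oracle.} At a point whose first four coordinates equal $\epsilon Y_k$ for some $k\le T$, the oracle returns $\nabla f(x)\pm\sqrt\sigma(0,e_k)$ with a fresh uniform sign. Elsewhere it returns $\nabla f(x)$. This is well defined because the $Y_k$ are distinct, and Assumption \ref{A2} holds with $\kappa=\rho=0$.

By induction, the run from $x_1=0$ is $x_k=(\epsilon Y_k,z_k)$. Hence $\|\nabla f(x_k)\|^2\ge\epsilon^2/4\gtrsim R(\theta)$ for every $k\le T+1$. Finally, $\epsilon\lesssim1$ by Lemma \ref{sums}, and $\|\nabla p(z_k)\|\le Lc_1/2$ by (\ref{lag}). So $\|g_k\|\lesssim1$.
\end{proof}

\subsection{The Upper Bound}

\begin{proof}[Proof of Theorem \ref{const}(b)]
Let $A_k=\E\|\nabla f(x_k)\|^2$, $B_k=\E\ip{\nabla f(x_k)}{v_k}$ and $E_k=\E\|v_k\|^2$, with $B_0=E_0=0$. These are finite by induction. All sums below run over $1\le k\le T$. Smoothness gives
\begin{align}
\sum\eta_kB_k&\le\Delta+\frac L2\sum\eta_k^2E_k,\label{u1}\\
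B_k-\beta B_{k-1}&\ge\theta A_k-L\eta_{k-1}E_{k-1}.\label{u2}
\end{align}
Let $\sigma_k=\E\|g_k-\nabla f(x_k)\|^2\le\sigma$. Expand $\beta^2E_{k-1}=\E\|v_k-\theta g_k\|^2$ and use $\E\ip{v_k}{g_k}=B_k+\theta\sigma_k$. This yields
\begin{equation}\label{u3}
2\theta B_k=E_k-\beta^2E_{k-1}+\theta^2(A_k-\sigma_k)\ge E_k-\beta^2E_{k-1}-\theta^2\sigma .
\end{equation}
Split the step-size as $\eta_k=\pi_k+\zeta_k$, where
\[
\pi_k=\frac{\theta\eta_k}{\theta+6L\eta_k},\qquad\zeta_k=\frac{6L\eta_k^2}{\theta+6L\eta_k}=\frac{6L\eta_k\pi_k}\theta .
\]
Both sequences are non-increasing. Since $\theta+6L\eta_k\le4$, we also have $L\eta_k^2/2\le\zeta_k/3$.

Multiply (\ref{u3}) by $\zeta_k/(2\theta)$ and sum. Using $1-\beta^2\ge\theta$, we get
\[
\sum\zeta_kB_k\ge\frac12\sum\zeta_kE_k-3L\sigma\sum\eta_k\pi_k .
\]
Next let $b_k=\sum_{j=k}^T\beta^{j-k}\pi_j$ and $b_{T+1}=0$. Then $b_k-\beta b_{k+1}=\pi_k$ and $b_{k+1}\le\pi_k/\theta$. Multiplying (\ref{u2}) by $b_k$ and summing gives
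\[
\sum\pi_kB_k\ge\theta\sum b_kA_k-\frac16\sum\zeta_kE_k .
\]
Add the last two inequalities and apply (\ref{u1}). The terms in $E_k$ cancel, leaving
\[
\theta\sum b_kA_k\le\Delta+3L\sigma\sum\eta_k\pi_k .
\]
Moreover, $\theta\sum b_k=\sum\pi_k(1-\beta^k)\ge\sum\pi_k-1/(6L)$. We have $\pi_k\asymp\tau_k$ and $\eta_k\pi_k\asymp\omega_k^2$, and $\sum\tau_k\gtrsim\ln T$ by Lemma \ref{sums}. For large $T$ it follows that $\min_kA_k\lesssim\bar R\asymp R(\theta)$.
\end{proof}

\end{document}
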